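# A short proof of the positive principal minor theorem for Lipschitzian GUS transformations on Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L$ be a linear transformation on a Euclidean Jordan algebra with symmetric cone $K$. Gowda, Sznajder and Tao proved that each of the following properties implies the next: strong monotonicity; the Lipschitzian **GUS**-property; positivity of $\det(L\Lambda+I-\Lambda)$ for every $\Lambda$ in the Bouligand differential at zero of the projection onto $K$; and positivity of all principal minors. We give a short proof of the whole chain. It places the Bouligand differential inside an explicit connected set on which the determinant cannot vanish, so that the intermediate value theorem fixes the sign. The proof needs no degree theory, no inverse function theorem, no differentiation theorem for spectral functions, and no reduction to simple algebras.

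## 1. Introduction

For a real square matrix $A$, the following conditions are equivalent, and they describe the class of **P**-matrices (see [4,7]):

1. The principal minors of $A$ are all positive.
2. The map $x\mapsto Ax^++x-x^+$ is a bijection with a Lipschitzian inverse.
3. $AD+I-D$ is nonsingular for every diagonal matrix $D$ with diagonal entries in $[0,1]$.

The step from (3) to (1) is especially easy. The matrices $D$ form a cube, and $\det(AD+I-D)$ equals $1$ at $D=0$. It is therefore positive on the whole cube, and its values at the other vertices are the principal minors.

Gowda, Sznajder and Tao [10] extended (1) and (2) to linear transformations on Euclidean Jordan algebras. Their main result [10, Theorem 17], restated as Theorem 3 below, leads from strong monotonicity to the analog of (2), then to a condition on determinants, and finally to the analog of (1). For the first implication they quote a result on variational inequalities [5]. For the second they quote a coherent orientation theorem from the degree-based theory of nonsmooth inverse functions [8]. For the third they use Korányi's formula for the derivative of a spectral function [11], the continuity of eigenvalues, and the decomposition into simple algebras.

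In this article we show that the cube argument works in every Euclidean Jordan algebra. The cube is replaced by the closure of the set of transformations $Q_a(I+Q_a)^{-1}$, where $Q_a$ is the quadratic representation of an interior point $a$ of the cone. The key fact (Lemma 4) is that each of these transformations, applied to any vector, gives an exact increment of the projection map. The Lipschitz bound then gives nonsingularity directly. Besides textbook facts about the algebra, listed in Section 2, we use only the contraction principle and the intermediate value theorem.

Several earlier works are close to ours.

- Balaji [1] derived the positivity of principal minors from solvability of all the associated complementarity problems together with Lipschitz continuity of the set-valued solution map. That statement does not include the determinant condition (iii) of Theorem 3.
- Chua and Yi [3] introduced a uniform nonsingularity condition resembling (3), as a hypothesis for a continuation method. Here a nonsingularity condition is deduced from the Lipschitz property.
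- Lemma 4 combines two known devices. One is the classical comparison of the positive and negative parts of a vector, as in [10, Theorem 14]. The other is the transport of complementary pairs by cone automorphisms, as in Gowda and Sznajder [9].
- The transformations $Q_a(I+Q_a)^{-1}$ also occur as Jacobians of the Jordan-algebraic version of the smoothing function in [2], although we do not use this.

We also reprove two known ingredients in a few lines each. The first implication is handled by van Bokhoven's modulus iteration [14]. The derivative formula in Lemma 5 is known, see [12] for symmetric matrices and [10,13] for Jordan algebras. Our contribution is the connectedness argument, which we have not seen elsewhere in this setting.

Section 2 collects the background. Section 3 states the theorem, establishes three lemmas, and completes the proof.

## 2. The projection map and the Peirce decomposition

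Throughout, $(V,\circ,\langle\cdot,\cdot\rangle)$ is a Euclidean Jordan algebra, not necessarily simple, with rank $r$ and unit $e$. Its cone of squares $K$ is closed, convex and self-dual. We use $\circ$ only for the Jordan product and write compositions by juxtaposition.

### 2.1. The projection map

Let $\Pi_K$ be the metric projection onto $K$, and put $x^+:=\Pi_K(x)$, $x^-:=x^+-x$ and $|x|:=x^++x^-$. By Moreau's decomposition, $x^+$ and $x^-$ are orthogonal elements of $K$, and conversely

$$p,q\in K,\quad \langle p,q\rangle=0\quad\Longrightarrow\quad (p-q)^+=p. \tag{1}$$

Since

$$\|x-y\|^2-\big\||x|-|y|\big\|^2=4\langle x^+,y^-\rangle+4\langle x^-,y^+\rangle\ge 0,$$

the map $x\mapsto|x|$ is nonexpansive. Hence so is $\Pi_K(x)=\frac12(x+|x|)$.

### 2.2. Euclidean Jordan algebras

For $a\in V$, let $L_a(z):=a\circ z$, and let $Q_a:=2L_a^2-L_{a^2}$ be the *quadratic representation* of $a$. We take three standard facts from Faraut and Korányi [6].

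*Spectral decomposition* [6, Sections III.1 and III.2]. Every $x\in V$ has the form $\sum\lambda_ie_i$ with real eigenvalues $\lambda_i$ and a Jordan frame $\{e_1,\dots,e_r\}$. (The $e_i$ are primitive idempotents with sum $e$, and $e_i\circ e_j=0$ for $i\ne j$.) One has $x^\pm=\sum\lambda_i^\pm e_i$, and so $x^+\circ x^-=0$. The interior of $K$ consists of the elements whose eigenvalues are all positive.

*Peirce decomposition* [6, Theorem IV.2.1]. A Jordan frame determines an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ such that, for every $a=\sum a_ie_i$,

$$L_a=\tfrac12(a_i+a_j)\,I\quad\text{and hence}\quad Q_a=a_ia_j\,I\qquad\text{on }V_{ij}. \tag{2}$$

*Invariance of the cone* [6, Section III.2]. If $a\in\operatorname{int}K$, then $Q_a(K)=K$.

For real symmetric matrices, $Q_A(X)=AXA$, and the last fact says that congruence preserves positive semidefiniteness.

## 3. The Lipschitzian GUS-property and principal minors

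Fix a linear transformation $L:V\to V$. Its *normal map* is

$$F(x):=L(x^+)+x-x^+.$$

**Definition 1.** We call $L$ *strongly monotone* if $\langle L(x),x\rangle>0$ for all $x\neq0$. It has the *Lipschitzian* **GUS**-*property* if $F$ is a bijection of $V$ and $F^{-1}$ is Lipschitzian.

**Definition 2.** Given a Jordan frame, listed in any order, and $1\le l\le r$, let

$$V^{(l)}:=\{x\in V:(e_1+\cdots+e_l)\circ x=x\},$$

and let $P^{(l)}$ be the orthogonal projection onto $V^{(l)}$. The determinants of the maps $P^{(l)}L:V^{(l)}\to V^{(l)}$, over all frames and all $l$, are the *principal minors* of $L$.

The *Bouligand differential* $\partial_B\Pi_K(0)$ is the set of all limits of Fréchet derivatives $\Pi_K'(x^{(k)})$, taken along sequences $x^{(k)}\to0$ of points where $\Pi_K$ is differentiable.

**Theorem 3** (Gowda, Sznajder and Tao [10, Theorem 17]). *For a linear transformation $L$ on a Euclidean Jordan algebra $V$, each of the following statements implies the next.*

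(i) *$L$ is strongly monotone.*

(ii) *$L$ has the Lipschitzian* **GUS**-*property.*

(iii) *$\det(L\Lambda+I-\Lambda)>0$ for every $\Lambda\in\partial_B\Pi_K(0)$.*

(iv) *All principal minors of $L$ are positive.*

We first define the set that replaces the cube. For $a\in\operatorname{int}K$, the transformation $Q_a$ is self-adjoint and positive definite by (2). Put

$$\Lambda_a:=Q_a(I+Q_a)^{-1},\qquad \mathcal C:=\text{the closure of }\{\Lambda_a:a\in\operatorname{int}K\}.$$

The set $\mathcal C$ is connected, being the closure of a continuous image of a convex set. It contains $0$, because $\Lambda_{te}=t^2(1+t^2)^{-1}I$ for $t>0$.

**Lemma 4.** *For every $a\in\operatorname{int}K$ and $h\in V$, there are $x,y\in V$ with*

$$x-y=h\quad\text{and}\quad x^+-y^+=\Lambda_ah.$$

**Proof.** Write $a=\sum a_ie_i$, put $\sqrt a:=\sum\sqrt{a_i}\,e_i$, and let $\Gamma:=Q_{\sqrt a}$. Then $\Gamma$ is self-adjoint and positive definite, $\Gamma(K)=K$, and $\Gamma^2=Q_a$ by (2). Set

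$$z:=(\Gamma+\Gamma^{-1})^{-1}h,\qquad x:=\Gamma(z^+)-\Gamma^{-1}(z^-),\qquad y:=\Gamma(z^-)-\Gamma^{-1}(z^+).$$

Then $x-y=(\Gamma+\Gamma^{-1})z=h$. Each of $x$ and $y$ is displayed as a difference of two elements of $K$ whose inner product is $\langle z^+,z^-\rangle=0$. By (1), $x^+=\Gamma(z^+)$ and $y^+=\Gamma(z^-)$. Thus

$$x^+-y^+=\Gamma z=\Gamma^2(I+\Gamma^2)^{-1}h=\Lambda_ah.\qquad\square$$

The derivative of the projection can be read off from the identity $x^+\circ x^-=0$.

**Lemma 5.** *The map $\Pi_K$ is differentiable at $x=\sum\lambda_ie_i$ exactly when no $\lambda_i$ is zero. In that case*

$$\Pi_K'(x)=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}\,I\qquad\text{on }V_{ij}. \tag{3}$$

**Proof.** If $\lambda_i=0$, then $(x+te_i)^+=x^++t^+e_i$, which is not differentiable at $t=0$.

If no $\lambda_i$ is zero, then $L_{|x|}$ is invertible by (2). For $h\in V$ put $k:=(x+h)^+-x^+$, so that $\|k\|\le\|h\|$ and $(x+h)^-=x^-+k-h$. Then

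$$0=(x^++k)\circ(x^-+k-h)=|x|\circ k-x^+\circ h+k\circ(k-h).$$

Hence $k=L_{|x|}^{-1}L_{x^+}h+O(\|h\|^2)$, and (2) gives (3). $\square$

**Lemma 6.** *For every Jordan frame and every $1\le l\le r$,*

$$P^{(l)}\in\partial_B\Pi_K(0)\subseteq\mathcal C.$$

**Proof.** Let $c:=e_1+\cdots+e_l$, and for $\varepsilon>0$ let $x_\varepsilon:=\varepsilon^2c-\varepsilon(e-c)$. By (2) and (3), $L_c$ and $\Pi_K'(x_\varepsilon)$ act on $V_{ij}$ as the following scalars.

| | $i\le j\le l$ | $i\le l<j$ | $l<i\le j$ |
|---|---|---|---|
| $L_c$ | $1$ | $1/2$ | $0$ |
| $\Pi_K'(x_\varepsilon)$ | $1$ | $\varepsilon/(1+\varepsilon)$ | $0$ |

The first row shows that $V^{(l)}=\bigoplus_{i\le j\le l}V_{ij}$. The second then shows that $\Pi_K'(x_\varepsilon)\to P^{(l)}$ as $\varepsilon\downarrow0$. Since $x_\varepsilon\to0$, we get $P^{(l)}\in\partial_B\Pi_K(0)$.

As $\mathcal C$ is closed, it remains to show that it contains every derivative $\Pi_K'(x)$. By Lemma 5, $x=\sum\lambda_ie_i$ with no $\lambda_i$ zero. For $t>0$ define $a=\sum a_ie_i\in\operatorname{int}K$ by

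$$a_i:=t\lambda_i\quad\text{if }\lambda_i>0,\qquad a_i:=\frac1{t|\lambda_i|}\quad\text{if }\lambda_i<0.$$

On $V_{ij}$, $\Lambda_a$ is the scalar $a_ia_j/(1+a_ia_j)$. As $t\to\infty$, this tends to $1$ if $\lambda_i,\lambda_j>0$ and to $0$ if $\lambda_i,\lambda_j<0$. If the signs differ, say $\lambda_i>0>\lambda_j$, it equals $\lambda_i/(\lambda_i+|\lambda_j|)$ for all $t$. These are the scalars in (3), so $\Lambda_a\to\Pi_K'(x)$. $\square$

**Proof of Theorem 3.** Write $M(\Lambda):=L\Lambda+I-\Lambda$.

(i) $\Rightarrow$ (ii): For $u\neq0$,

$$\|(L+I)u\|^2-\|(L-I)u\|^2=4\langle L(u),u\rangle>0.$$

So $L+I$ is invertible, and $T:=(L-I)(L+I)^{-1}$ has norm less than $1$, by compactness of the unit sphere. Since $2F(x)=(L+I)(x+T|x|)$, the equation $F(x)=q$ is equivalent to

$$x=2(L+I)^{-1}q-T|x|.$$

The right side is a contraction in $x$, so there is exactly one solution. Subtracting the equations for $q$ and $q'$ gives

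$$(1-\|T\|)\,\|F^{-1}(q)-F^{-1}(q')\|\le2\|(L+I)^{-1}\|\,\|q-q'\|.$$

(ii) $\Rightarrow$ (iii): Choose $\alpha>0$ with $\|F(x)-F(y)\|\ge\alpha\|x-y\|$ for all $x,y$. Given $a\in\operatorname{int}K$ and $h\in V$, the points $x,y$ of Lemma 4 satisfy

$$F(x)-F(y)=M(\Lambda_a)h. \tag{4}$$

Therefore $\|M(\Lambda)h\|\ge\alpha\|h\|$ for all $h$ when $\Lambda=\Lambda_a$, and by continuity for every $\Lambda\in\mathcal C$. The continuous function $\det M(\Lambda)$ thus has no zero on the connected set $\mathcal C$. It equals $1$ at $0\in\mathcal C$, so it is positive on $\mathcal C$. By Lemma 6, it is positive on $\partial_B\Pi_K(0)$.

(iii) $\Rightarrow$ (iv): With respect to $V=V^{(l)}\oplus(V^{(l)})^\perp$,

$$M(P^{(l)})=\begin{bmatrix}P^{(l)}L|_{V^{(l)}}&0\\ *&I\end{bmatrix}.$$

The corresponding principal minor is therefore $\det M(P^{(l)})$, which is positive by (iii) and Lemma 6. $\square$

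**Example.** Let $V=\mathbb R^n$ with the componentwise product. Then $\partial_B\Pi_K(0)$ is the finite set of diagonal matrices with entries $0$ or $1$, while $\Lambda_a=\operatorname{diag}\big(a_i^2/(1+a_i^2)\big)$. So $\mathcal C$ is the cube of the Introduction, and the Bouligand differential is its set of vertices.

## Concluding remarks

The proof shows exactly where the Lipschitz bound is needed, namely in passing from the transformations $\Lambda_a$ to their closure. If $F$ is only injective, (4) still makes every $M(\Lambda_a)$ nonsingular. The determinant then has constant sign on the connected set $\{\Lambda_a\}$, and the sign is positive because $\Lambda_{te}\to0$ as $t\downarrow0$. Taking limits gives $\det M(\Lambda)\ge0$ on $\mathcal C$. Thus injectivity of the normal map already forces all principal minors to be nonnegative. It does not force them to be positive, by [10, Example 1.3].
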